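# The Price of Discreteness in Hyper-graph Matching under a Planted Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many iterates a discrete hyper-graph matching method needs in a planted model. The affinity tensor has any fixed order. It consists of a hidden matching on $n$ nodes, of strength $c\sqrt{\log n}$, plus independent Gaussian noise. A discrete method sees the tensor only through gradients taken in the span of the uniform assignment and $T$ adaptively chosen permutations. For $c>\sqrt2-1$, the discrete gradient assignment of Yan et al. recovers the matching in two iterations with high probability. For $0<c<\sqrt2-1$, the necessary and sufficient number of permutations is

$$T=n^{\tau(c)+o(1)},\qquad \tau(c)=1-\max\Big\{(3+2\sqrt2)c^2,\ \sqrt2\,c+\tfrac32c^2\Big\}.$$

The lower bound allows exact arithmetic and unlimited computation. In the same range, two gradients suffice if the second is taken at a soft assignment.

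## 1. Introduction

Hyper-graph matching seeks a correspondence between two node sets that preserves the affinities of small groups of nodes. Most solvers repeatedly linearize this objective, and they differ mainly in what they do with the resulting gradient. Continuous methods turn it into a soft assignment [6, 8, 11]. Discrete methods pass it to the Hungarian algorithm and obtain a permutation [12, 14, 20].

Yan et al. [20] argued for the discrete choice. They showed that their Hyper Discrete Gradient Assignment (HDGA) ends in a short cycle, and they designed an adaptive variant (HADGA) to reach a fixed point. In their experiments its accuracy was close to that of continuous solvers. Convergence, however, does not say whether the answer is correct. It leaves open whether discrete iterates cost accuracy, and whether a better update rule could remove that cost.

We answer both questions for a planted matching of strength $c\sqrt{\log n}$ in independent Gaussian noise. The class we study allows any update rule, and it contains HDGA, HADGA and the higher-order form of IPFP [12]. The results hold with high probability for every fixed order:

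i) If $c>\sqrt2-1$, HDGA is exactly correct from its second iteration on.

ii) If $0<c<\sqrt2-1$, every discrete method with at most $n^{\tau(c)-\epsilon}$ permutations matches fewer than $\sqrt n$ nodes correctly. HDGA therefore has the best threshold of any discrete method with $n^{o(1)}$ iterates.

iii) In that range, $n^{\tau(c)+\epsilon}$ permutations suffice. The two branches of $\tau(c)$ are attained by two different polynomial-time algorithms.

iv) In that range, one soft assignment replaces all of these permutations.

The main contribution is ii). Its difficulty is that a discrete method can subtract the gradients of two nearly equal permutations, and so test whether a small group of candidate pairs contains a true one. This is in fact the optimal strategy for small $c$. A sharp lower bound must account for such tests exactly.

## 2. Related Work

The convergence of discrete linearization is studied in [12, 14, 20]. Recovery guarantees for related iterations are known for correlated random graphs when a partially correct matching is supplied [1, 21]. Those works analyze particular algorithms in a different model.

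Our model is a spiked tensor [16] whose spike is a permutation. For order two it is a close relative of the Gaussian hidden clique problem. There, message passing with real-valued iterates succeeds at constant signal strength [4, 9]. The success of soft assignments in Proposition 1 is an easy instance of this known phenomenon. Low-degree thresholds for such models appear in [7, 18].

Lower bounds for first-order methods are known for a constant number of iterations [2, 13], and for adaptive matrix or tensor contractions with a spherical spike [17, 22]. In these works the query vectors are not required to be discrete. To our knowledge, the cost of restricting them to permutations has not been determined before.

We borrow several tools:

- orthogonalization of adaptive Gaussian queries [13, 17];
- embedding of queries in a continuous Gaussian observation, also used in [22];
- the selector process theorem of Park and Pham [15];
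- concentration through exchange identities [3], combined with the soft-maximum argument of [19];
- group testing [5].

## 3. Algorithms and Recovery Analysis

### 3.1. Preliminaries and Notations

Fix the order $m\ge2$ and $c>0$. Put $N=n^2$, $L=\log n$ and $\lambda=c\sqrt L$. An *entry* $e$ is a candidate pair of nodes, that is, a coordinate of $\mathbb R^N$. A permutation is identified with its vectorized assignment matrix and with its set of $n$ entries. The uniform assignment $u$ has all coordinates $1/n$. Thus $|u|=1$, and $\langle u,p\rangle=1$ for every permutation $p$. Here $|\cdot|$ is the Euclidean norm.

We write $\mathrm{Hung}(y)$ for the permutation maximizing $\langle y,p\rangle$. "W.h.p." means with probability tending to one as $n\to\infty$. Constants $C$ do not depend on $n$.

The ground truth $x$ is a uniformly random permutation. The affinity tensor is

$$H=\frac{\lambda}{\sqrt m}\,x^{\otimes m}+W, \tag{1}$$

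where $W$ is the symmetrization of an independent tensor with i.i.d. $N(0,1)$ entries. Equivalently, $W$ is standard Gaussian in the space of symmetric tensors. A *gradient* is a vector $H(v_1,\dots,v_{m-1},\cdot)\in\mathbb R^N$.

**Definition 1.** *A discrete method with budget $T$ chooses permutations $p_1,\dots,p_T$ one after another and outputs one of them. After choosing $p_1,\dots,p_t$, where $t\ge0$, it may evaluate any gradients whose arguments lie in $\mathrm{span}(u,p_1,\dots,p_t)$. It has no other access to $H$. It may know $c$, use randomness and perform unlimited computation.*

HDGA is the recursion

$$p_{t+1}=\mathrm{Hung}\big(H(p_{t+2-m},\dots,p_t,\cdot)\big),\qquad p_t=u\ \text{ for } t\le0 .$$

Its first $T$ iterations form a discrete method with budget $T$. The same holds for HADGA, which adds known tensors to $H$. It also holds for IPFP started at $u$, whose line searches stay in the permitted span.

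Write $W=W_0+W^\perp$, where $W_0$ is the projection onto the tensors $\mathrm{Sym}(u^{\otimes(m-1)}\otimes v)$, $v\in\mathbb R^N$. The two parts are independent, and

$$W_0(v_1,\dots,v_m)=\frac1{\sqrt m}\sum_{i}\langle Z_0,v_i\rangle\prod_{j\ne i}\langle u,v_j\rangle , \tag{2}$$

where $Z_0$ is centered Gaussian with covariance $I-(1-1/m)uu^{\mathsf T}$.

The first gradient, $\hat y=\sqrt m\,H(u,\dots,u,\cdot)$, does not depend on $W^\perp$. Adding an independent Gaussian multiple of $u$ to $Z_0$ gives a standard Gaussian vector $Z$. Then $\hat y$ differs from

$$y=\lambda x+Z$$

by a constant vector, whose coordinates are w.h.p. at most $L/n$ in absolute value.

**Lemma 1.** *Let $v_1,\dots,v_{m-1}$ be random unit vectors, jointly independent of $W^\perp$. Suppose $\prod_i\langle v_i,x\rangle\ge n^\delta$ w.h.p. for a fixed $\delta>0$. Then $\mathrm{Hung}(H(v_1,\dots,v_{m-1},\cdot))=x$ w.h.p.*

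**Proof** W.h.p. $|Z_0|_\infty\le L$ and $|Z_0|\le2n$. By (2), $W_0$ then contributes $O(L)$ to each coordinate of the gradient. Given the $v_i$, the contributions of $W^\perp$ are centered Gaussians of variance at most one, so w.h.p. they are also $O(L)$. The signal is $x$ times a factor of at least $\lambda n^\delta/\sqrt m$. Hence every entry of $x$ receives a larger value than every other entry. □

### 3.2. Optimal Discrete Algorithms

**Theorem 1.** *In model (1) with $c>\sqrt2-1$, the iterates of HDGA satisfy $p_t=x$ for all $t\ge2$, w.h.p.*

**Proof** It suffices to prove that $\langle p_1,x\rangle\ge n^{1/2+\delta}$ w.h.p. for some $\delta>0$. Lemma 1 then applies to each of the finitely many tuples drawn from $u$, $p_1/\sqrt n$ and $x/\sqrt n$, other than $(u,\dots,u)$. The theorem follows by induction on $t$.

Let $\mathrm{OPT}(z)=\max_p\langle z,p\rangle$. Since $p_1=\mathrm{Hung}(y)$,

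$$\lambda\langle p_1,x\rangle\ge \mathrm{OPT}(Z+\lambda x)-\mathrm{OPT}(Z).$$

Both terms have variance at most $n$, by the Gaussian Poincaré inequality. So we need only show that their means differ by $n^{1/2+\Omega(1)}$.

Take $x$ to be the identity. Put $c'=\min(c,1)$ and $\lambda'=c'\sqrt L$. Let $z^{(i)}$ be $Z$ with $\lambda'$ added to its first $i$ diagonal entries. Fix $i<n/4$ and let $p=\mathrm{Hung}(z^{(i)})$.

Greedy assignment gives $\mathbb E\,\mathrm{OPT}(z^{(i)})\ge(1-o(1))n\sqrt{2L}$. Also $\mathbb E\sum_e(z_e^{(i)}-\sqrt{2L})_+=O(n)$. Using $|a|=2a_+-a$, we obtain

$$\mathbb E\sum_{e\in p}\big|z^{(i)}_e-\sqrt{2L}\big|=o(n\sqrt L).$$

Fix a small $\gamma>0$ and put $t_\pm=(1\pm\gamma)\sqrt{2L}$. In expectation, only $o(n)$ entries of $p$ have values outside $[t_-,t_+]$.

At least $n/2$ entries of $p$ have both indices above $i$. The law of $z^{(i)}$ is invariant under permutations of these rows and of these columns. So for $e=(i+1,i+1)$,

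$$\mathbb P\big(e\in p,\ z^{(i)}_e\in[t_-,t_+]\big)\ge\frac1{4n}.$$

As a function of $z_e$ alone, $\mathrm{OPT}$ equals a constant plus $(z_e-t_e)_+$, where $t_e$ depends on the other coordinates. The probability above is thus at most $\mathbb P(t_e\le t_+)\,n^{-(1-\gamma)^2}$. Hence $\mathbb P(t_e\le t_+)\ge n^{-2\gamma}/4$.

Adding $\lambda'$ at $e$ raises $\mathrm{OPT}$ by at least one whenever $t_e\le t_+$ and $Z_e+\lambda'\ge t_++1$. These two events are independent. Summing over $i<n/4$ and using the monotonicity of $\mathrm{OPT}$,

$$\mathbb E\,\mathrm{OPT}(Z+\lambda x)-\mathbb E\,\mathrm{OPT}(Z)\ge n^{1-2\gamma-(1+\gamma-c'/\sqrt2)^2-o(1)}.$$

Because $c'>\sqrt2-1$, the exponent exceeds $1/2$ for small $\gamma$. □

For the rest of this section let $0<c\le\sqrt2-1$. Define the soft assignment

$$g_e=n^{-1-c^2}\exp(\lambda\hat y_e-\lambda^2/2).$$

**Proposition 1.** *In model (1) with $0<c\le\sqrt2-1$, w.h.p.*

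$$\langle g,x\rangle=1+o(1),\qquad |g|^2\le Ln^{-c^2},\qquad \langle u,g\rangle\le Ln^{-c^2}, \tag{3}$$

*and $\mathrm{Hung}(H(u,\dots,u,g,\cdot))=x$.*

**Proof** Replacing $\hat y$ by $y$ multiplies $g$ by $1+o(1)$. The first two moments of $\exp(\lambda y_e-\lambda^2/2)$ are $1$ and $n^{c^2}$ for $e\notin x$. They are $n^{c^2}$ and $n^{3c^2}$ for $e\in x$. The inequalities of Chebyshev and Markov give (3). Now apply Lemma 1 with the vector $g/|g|$. □

A discrete method can compute $g$, but it cannot take a gradient there. Algorithm 1 approximates the large coordinates of $g$ by a sum of permutations. Algorithm 2 uses $g$ to read off the results of group tests.

**Algorithm 1: Pooled Assignment** (parameter $\tau$)

1. Let $G=\{e:\hat y_e\ge\sqrt{2(1-\tau)L}\}$. Let $\Delta$ be its largest number of entries in a row or column.
2. Add a 0/1 matrix to $1_G$ to obtain a matrix $v$ with all row and column sums equal to $2\Delta$.
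3. Write $v$ as a sum of $2\Delta$ permutations and choose them.
4. Return $\mathrm{Hung}(H(u,\dots,u,v,\cdot))$.

**Algorithm 2: Exchange Testing** (parameter $\delta$)

1. Let $G=\{e:\hat y_e\ge\lambda+\sqrt{2(1-\delta)L}\}$. Delete all entries that share a row or column with another entry of $G$.
2. Give each $e=(i,j)\in G$ its own random unused row $i'$ and unused column $j'$. Put $D_e=1_{(i,j)}+1_{(i',j')}-1_{(i,j')}-1_{(i',j)}$ and $D_F=\sum_{e\in F}D_e$.
3. Split $G$ into blocks of size $\lfloor n^{c^2-\delta}\rfloor$, the last possibly smaller. Call a set $F$ positive if $H(u,\dots,u,D_F,g)>\lambda/(2\sqrt m)$.
4. Test the blocks and bisect positive sets recursively. Let $F_*$ collect the positive singletons.
5. Return $\mathrm{Hung}(H(u,\dots,u,D_{F_*},\cdot))$.

Each $D_F$ is a difference of two permutations. A test takes the inner product of $g$ with the permitted gradient $H(u,\dots,u,D_F,\cdot)$, so it costs two permutations.

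**Theorem 2.** *In model (1), let $0<c\le\sqrt2-1$ and $\epsilon>0$. With a suitable parameter, Algorithm 1 or Algorithm 2 returns $x$ w.h.p., in polynomial time and with budget at most $n^{\tau(c)+\epsilon}$.*

**Proof** A threshold set of $\hat y$ lies between two threshold sets of $y$ whose thresholds are shifted by $\pm1$. Such shifts change the counts below only by factors $n^{o(1)}$.

*Algorithm 1.* Take $\tau$ slightly above $1-(3+2\sqrt2)c^2$. Then $\omega=\sqrt{1-\tau}$ satisfies $c/\sqrt2<\omega<(\sqrt2+1)c$. By Chernoff bounds, w.h.p.

$$\Delta=n^{\tau+o(1)},\qquad |G\cap x|=n^{1-(\omega-c/\sqrt2)^2+o(1)}.$$

In step 2, the missing row sums $a_i$ and column sums $b_j$ lie in $[\Delta,2\Delta]$. The matrix $a_ib_j/\sum_ka_k$ has these margins, and its entries are at most $4\Delta/n\le1$. Integrality of flows therefore supplies the 0/1 matrix. König's theorem supplies the decomposition in step 3.

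The entries of $v$ are at most two, so $|v|^2\le4\Delta n$. It follows that

$$\langle v,x\rangle/|v|\ge n^{\omega^2/2-(\omega-c/\sqrt2)^2-o(1)}=n^{\Omega(1)}.$$

Lemma 1 gives exact recovery with budget $n^{\tau+o(1)}$.

*Algorithm 2.* For small $\delta$, w.h.p.

$$|G|\le n^{1-\sqrt2c-c^2/2+O(\delta)}=o(n),\qquad |G\cap x|=n^{\delta+o(1)}.$$

Here we use that step 1 deletes each true entry with probability $o(1)$. Each of the $3|G|$ auxiliary entries of step 2 lies in $x$ with probability $O(1/n)$. So w.h.p. $\langle D_F,x\rangle=|F\cap x|$ for every $F\subseteq G$.

The sets that could be tested form a family of size $O(n)$ that is independent of $W^\perp$. On this family, $W^\perp$ contributes at most $L|D_F||g|=o(1)$ to the test, w.h.p. Since $\langle u,D_F\rangle=0$, formula (2) shows that $W_0$ contributes at most $4|F|\,|Z_0|_\infty\langle u,g\rangle=o(1)$. By (3), a set is therefore positive exactly when it meets $x$.

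Thus $F_*=G\cap x$ w.h.p. The vector $D_{G\cap x}$ is independent of $W^\perp$, and after normalization its inner product with $x$ is $\sqrt{|G\cap x|}/2$. Lemma 1 applies. The number of tests is

$$O\big(|G|\,n^{\delta-c^2}+|G\cap x|L\big)\le n^{1-\sqrt2c-3c^2/2+O(\delta)}.$$

Taking the cheaper of the two algorithms proves the theorem. □

### 3.3. The Matching Lower Bound

Our main result shows that no discrete method achieves a smaller exponent. Its proof is in the Appendix.

**Theorem 3.** *In model (1), let $0<c<\sqrt2-1$ and $0<\tau<\tau(c)$. There is $\delta>0$ such that, for every discrete method with budget $T\le n^\tau$, w.h.p.*

$$\langle p_t,x\rangle\le1+n^{1/2-\delta}\qquad\text{for all }t\le T.$$

*The failure probability tends to zero uniformly over methods.*

## 4. Discussion

Table 1 illustrates the theorems. The two branches of $\tau(c)$ meet at $c=2\sqrt2/(3+4\sqrt2)\approx0.327$.

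*Table 1: Cost of exact recovery in model (1). Exponents are rounded.*

| $c$ | 0.1 | 0.2 | 0.3 | 0.4 | $>\sqrt2-1$ |
|---|---|---|---|---|---|
| Permutations | $n^{0.84}$ | $n^{0.66}$ | $n^{0.44}$ | $n^{0.07}$ | at most 2 |
| Attained by | Alg. 2 | Alg. 2 | Alg. 2 | Alg. 1 | HDGA |

The theorems also clarify the role of the cycles found in [20]. Above the threshold, HDGA reaches the true fixed point without regularization. Below it, no regularization schedule, line search or restart rule within Definition 1 finds the truth with $n^{o(1)}$ permutations. Removing cycles therefore cannot improve the threshold in this model.

The budget counts permutations rather than arithmetic operations. A gradient at permutations is cheaper to compute than one at dense vectors, so our results do not contradict the timings in [20]. Our results are also asymptotic, and they assume independent noise. Tensors computed from point coordinates have dependent entries and are not covered.

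## 5. Conclusion and Future Work

For a planted matching of strength $c\sqrt{\log n}$ in independent Gaussian noise, we have found the exact exponent of the number of permutations that discrete gradient methods need. HDGA attains the best threshold among those with subpolynomial budget, while one soft assignment succeeds below it. The critical window around $c=\sqrt2-1$ and the case of geometric affinities remain open.

## Appendix: Proof of Theorem 3

We first describe the idea. Every new gradient amounts to a Gaussian observation of $x$, whose strength depends on the overlaps of $x$ with the chosen permutations (Lemma 2). We predict these overlaps in a constant number of increasingly accurate stages. The predicted parts of the signal can be sampled before the method starts (Lemma 5), and only a weak residual remains.

We then show that the prediction stays accurate. Small coordinates of the queried directions are controlled by concentration (Lemma 3). Large coordinates are controlled by the weakness of the residual (Lemma 4).

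We may take $T=\lfloor n^\tau\rfloor$. Put

$$\omega=\sqrt{1-\tau},\qquad q=n^{-1+\sqrt2c+c^2/2},\qquad h=\sqrt{q/T},\qquad \|z\|_*=\max_{|S|\le Tn}|z_S|,$$

where $z_S$ is the restriction of $z$ to a set $S$ of entries. The assumption $\tau<\tau(c)$ means that

$$c<(\sqrt2-1)\,\omega,\qquad Tq\le n^{-c^2-\Omega(1)}. \tag{4}$$

We also have $c^2<0.172$ and $1/n\le q\le n^{-0.32}$.

**Lemma 2.** *Every discrete method can be simulated by a player in the following game. The player first sees $y=\lambda x+Z$. In round $t\le T$, the player chooses a permutation $p_t$. The choices so far determine a vector $r_t\in\mathrm{span}(p_1,\dots,p_t)$. The player then sees*

$$y^b=\theta_b(a)\,x+Z^b\qquad(b\in\mathcal M_t).$$

*Here $\mathcal M_t$ is a fixed finite index set, and the $Z^b$ are fresh standard Gaussian vectors. Also $a=A(x-u)$, where $A$ has rows $r_t$. The following hold.*

*i) $\theta$ is a fixed map with $\theta(0)=0$, and it is $C\lambda$-Lipschitz on the unit ball. For $b\in\mathcal M_t$, $\theta_b$ depends only on $a_1,\dots,a_t$.*

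*ii) $\|A\|_{\rm op}\le2$, and $|Az|\le2\|z\|_*$ for every $z$.*

*iii) Every permutation $p$ chosen by the method satisfies $\langle p,x\rangle\le1+\sqrt n\,|a|$.*

**Proof** If a chosen permutation already lies in the current span, the player chooses any permutation outside that span instead. This only adds information. Let $f_0=u,f_1,\dots,f_T$ be the Gram–Schmidt orthonormalization of $u,p_1,\dots,p_T$. Let $\mathcal M_t$ index the normalized symmetric monomials $b$ of degree $m-1$ in $f_0,\dots,f_t$ that contain $f_t$.

Extend $f_0,\dots,f_t$ to an orthonormal basis. The gradients permitted after round $t$ depend only on the coordinates of $H$ along degree-$m$ monomials with at most one index above $t$. The monomials that are new in round $t$ are those whose second largest index is $t$. Each is uniquely of the form $\mathrm{Sym}(b\otimes f_i)$, with $b\in\mathcal M_t$ and $i\ge t$. Its squared norm is $\alpha/m$, where $\alpha\ge1$ is the multiplicity of $f_i$.

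Given $x$ and the past, the coordinates of $H$ along these normalized monomials are independent. They have variance one and mean $\alpha^{-1/2}\theta_b\langle f_i,x\rangle$, where $\theta_b=\lambda\langle b,x^{\otimes(m-1)}\rangle$. The player simulates each by $\alpha^{-1/2}\langle f_i,y^b\rangle$ plus independent Gaussian noise of variance $1-1/\alpha$. For $t=0$ we have $\theta_b=\lambda$, which is the observation $y$.

Put $a_t=\langle f_t,x\rangle$ for $t\ge1$. The remaining $\theta_b$ are $\lambda$ times the coordinates of $(f_0+\sum_ta_tf_t)^{\otimes(m-1)}-f_0^{\otimes(m-1)}$. This proves i).

Write $f_t=r_t-\langle r_t,u\rangle u$ with $r_t\in\mathrm{span}(p_1,\dots,p_t)$. Then $a_t=\langle r_t,x-u\rangle$. All the $r_t$ are supported on one set of at most $Tn$ entries. So $r=\sum_t\beta_tr_t$ satisfies

$$|\beta|^2=|r|^2-\langle r,u\rangle^2\ge(1-T/n)|r|^2.$$

This proves ii). Finally, $p-u$ lies in the span of $f_1,\dots,f_T$ and has norm at most $\sqrt n$, which proves iii). □

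**Definition 2.** *A lognormal observation is a body of information $\mathcal Y$ that determines a vector $w$ with two properties.*

*i) $\log w_e=s^2x_e-s^2/2+sZ'_e$, where $Z'$ is standard Gaussian and independent of $x$, and $s^2=\lambda^2+o(1)$ is deterministic.*

*ii) The law $\nu$ of $x$ given $\mathcal Y$ is proportional to $w(x)=\prod_{e\in x}w_e$.*

*We write $\rho=w/n$ and $\bar\rho_e=\rho_e1\{\rho_e\le2q\}$.*

**Lemma 3.** *There is $\delta_0\in(0,0.01)$, with $\sqrt{Tq}\le n^{-c^2/2-\delta_0}$, such that the following hold for every lognormal observation.*

*(a) W.h.p. $\|\bar\rho\|_*\le n^{-\delta_0}$.*

*(b) Let $\mathcal F$ be a family of $e^{O(TL)}$ vectors determined by $\mathcal Y$. Suppose each $v\in\mathcal F$ has $|v|\le1$ and $|v|_\infty\le h$, and is supported on at most $Tn$ entries, all with $\rho_e\le2q$. Then w.h.p.*

$$\max_{v\in\mathcal F}\langle v,x-\rho\rangle\le n^{-c^2/2-\delta_0}.$$

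**Proof** *An exchange identity.* Write $\pi$ for the map represented by $x$. For $e=(i,\pi(i))$ put

$$r_{ik}=\frac{w_{i,\pi(k)}\,w_{k,\pi(i)}}{w_{k,\pi(k)}},\qquad S_e=\frac1n\sum_{k\ne i}r_{ik}1\{r_{ik}\le n^{0.85}\}.$$

For $e\notin x$, let $e'$ and $e''$ be the entries of $x$ in the row and column of $e$. Let $e^*$ be the fourth corner of their rectangle. Let $x^{+e}$ be $x$ with $e',e''$ replaced by $e,e^*$. Put

$$\chi_e=1\{w_{e'}w_{e''}/w_{e^*}\le n^{0.85}\}\quad(e\notin x),\qquad \chi_e=0\quad(e\in x).$$

Exchanging the images of $i$ and $k$ multiplies $w(x)$ by $r_{ik}/w_{i,\pi(i)}$. This exchange is a bijection from triples $(x,i,k)$ with $i\ne k$ to pairs $(x',e)$ with $e\notin x'$. Hence, for any bounded function $F$, which may also depend on $\mathcal Y$,

$$\mathbb E\sum_{e\in x}S_eF(x,e)=\mathbb E\sum_{e\notin x}\rho_e\chi_eF(x^{+e},e). \tag{5}$$

Given $x$ and $i$, the variables $\log r_{ik}$ are independent $N(-3s^2/2,3s^2)$. So $r_{ik}$ has mean one and second moment $e^{3s^2}\le n^{0.52}$. The truncation lowers its mean by

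$$\mathbb P\big(N(3s^2/2,3s^2)>0.85L\big)\le n^{-1/3}. \tag{6}$$

The inequality holds because $(0.85-1.5c^2)^2/(6c^2)>1/3$.

By Bernstein's inequality, outside an event of probability $\exp(-n^{\Omega(1)})$, two things hold. First, $|S_e-1|\le2n^{-0.14}$ for all $e\in x$. Second, all row and column sums of $\bar\rho$ are at most three. The quantities below are polynomially bounded, so this exceptional event is negligible.

*Two norm bounds.* Call the law of $w_e$ given $e\notin x$ the null law. The unconditional law of $w_e$ has density $1-1/n+\rho_e$ with respect to it.

Let $I_e$ be indicators. Suppose that on $\{\rho_e\le2q\}$, the measure $\mathbb P(w_e\in\cdot\,,\,I_e=1)$ has density at most $2n^{-\alpha}$ with respect to the null law. Choose $z>\sqrt2c$ with $z^2\ge\omega^2-\alpha$, and put $\zeta=n^{-1}\exp(sz\sqrt{2L}-s^2/2)$. Gaussian tilting shows that the null expectation of $\rho_e^21\{\rho_e>\zeta\}$ is at most $\zeta^2n^{-z^2}$. Splitting the coordinates at $\zeta$ gives

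$$\mathbb E\|\bar\rho I\|_*^2\le Tn\zeta^2+2n^{2-\alpha-z^2}\zeta^2\le n^{-\omega^2+2\sqrt2cz-c^2+o(1)}. \tag{7}$$

First take $I_e=1$, $\alpha=0$ and $z=\omega$. The exponent is negative by (4), so Markov's inequality proves (a).

Next take $I_e=1-\chi_e$. Given $x$ with $e\notin x$, the variable $\log(w_{e'}w_{e''}/w_{e^*})$ is $N(3s^2/2,3s^2)$ and independent of $w_e$. By (6), the density in question is at most $n^{-1/3}+2q$. So we may use $\alpha=0.3$ and $z=\sqrt{0.7}\,\omega$. Since $2\sqrt2\sqrt{0.7}(\sqrt2-1)<0.99$, (4) and (7) give

$$\mathbb E\|\bar\rho(1-\chi)\|_*\le n^{-c^2/2-\omega^2/200}. \tag{8}$$

*A soft maximum.* Add the zero vector to $\mathcal F$. Let $[\cdot]_x$ denote the average over $v\in\mathcal F$ with weights proportional to $\exp(\langle v,x-\rho\rangle/h)$. Then

$$0\le\max_{v}\langle v,x-\rho\rangle\le h\log|\mathcal F|+[\langle v,x-\rho\rangle]_x . \tag{9}$$

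Passing from $x$ to $x^{+e}$ changes $\langle v,x\rangle$ by $D=v_e+v_{e^*}-v_{e'}-v_{e''}$, and $|D|\le4h$. Along the segment between these two points, the normalized weights therefore change by a factor of at most $e^8$.

Apply (5) with $F=[|v_e|]_x$ and with $F=[v_e^2]_x$. We have $\sum_e\rho_e|v_e|\le\|\bar\rho\|_*$ and $\sum_e\rho_ev_e^2\le2q$. Hence

$$\mathbb E\sum_{e\in x}[|v_e|]_x\le C,\qquad \mathbb E\sum_{e\in x}[v_e^2]_x\le Cq. \tag{10}$$

The derivative of $[v_e]$ along the segment is the covariance of $v_e$ and $D$, divided by $h$. So

$$\big|[v_e]_{x^{+e}}-[v_e]_x\big|\le\frac Ch\big[v_e^2+v_{e^*}^2+v_{e'}^2+v_{e''}^2\big]_x .$$

The left side vanishes unless $\rho_e\le2q$. Multiply by $\bar\rho_e$ and sum over $e\notin x$. The first two terms contribute $O(q/h)$, since $e\mapsto e^*$ is a bijection. The last two contribute $O(q/h)$ in expectation, by (10) and the bound on row and column sums.

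Now apply (5) with $F=[v_e]_x$. Replacing $S_e$ by one costs $O(n^{-0.14})$, by (10). Replacing $x^{+e}$ by $x$ costs $O(q/h)$. Replacing $\chi_e$ by one for all $e$ then costs at most the quantity in (8). With (9), we obtain

$$\mathbb E\max_v\langle v,x-\rho\rangle\le C\big(L\sqrt{Tq}+n^{-0.14}+n^{-c^2/2-\omega^2/200}\big).$$

This is $n^{-c^2/2-\Omega(1)}$, by (4) and $c^2/2<0.09$. Markov's inequality proves (b). □

From now on put $\delta=\delta_0/4$ and $\varepsilon_j=n^{-j\delta}$. Choose the integer $K\ge2$ with $c^2/2+\delta\le K\delta<c^2/2+2\delta$, and put $\eta=\varepsilon_K$.

**Lemma 4.** *Suppose a lognormal observation $\mathcal Y$ is followed by finitely many observations $X_b=\vartheta_bx+\xi_b$, with fresh standard Gaussian vectors $\xi_b$. Each scalar $\vartheta_b$ may depend on $x$, $\mathcal Y$ and the earlier observations, but always $\sum_b\vartheta_b^2\le\eta^2$. Let $V$ be a subspace of dimension at most $T$ determined by all the observations. For a set $E$ of entries put*

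$$\Psi(E)=\sup_{v\in V,\ |v|\le1}\ \sum_{e\in E}|v_e|\,1\{|v_e|>h\}.$$

*Then w.h.p. $\Psi(x)\le Ln^\delta\sqrt{Tq}$.*

**Proof** Put $\gamma=\delta/4$ and $J=\lceil n^{1-c^2-\gamma}\rceil$.

*The law $\nu$ is spread out.* Call an entry high if $w_e\ge e^{s^2/2}$, and low if $w_e\le e^{-s^2/2}$. An entry outside $x$ is high with probability $\psi=\mathbb P(N(0,1)\ge s)$. An entry of $x$ is low with the same probability. Note that $\psi\ge e^{-s^2/2}/(Cs)$.

For distinct rows $i,k,l$, call $(k,l)$ a *helper pair* for $i$ if:

- $(k,\pi(k))$ and $(l,\pi(l))$ are low;
- $(i,\pi(k))$, $(k,\pi(l))$ and $(l,\pi(i))$ are high.

Call $x$ *good* if:

- $\rho_e\le2q$ for all $e\in x$, and $\sum_{e\in x}\rho_e\le n^{c^2+\gamma}$;
- each row $i$ has at least $n^2\psi^5/4$ helper pairs;
- each row occurs in at most $4n\psi^3$ helper pairs for any given $i$.

The true $x$ is good w.h.p. Indeed, w.h.p. $\max_{e\in x}Z'_e\le\sqrt{2L}$, and the sum in the first condition has mean $e^{s^2}$. The other conditions follow from Chernoff bounds. For each $i$, at least $n\psi^2/2$ rows $k$ meet the two requirements not involving $l$. For each $(i,k)$, between $n\psi^3/2$ and $2n\psi^3$ rows $l$ meet the other three. The same count holds with the roles of $k$ and $l$ exchanged.

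We claim that every set $E$ with $|E|\le2J$ satisfies

$$\nu(x\text{ good},\ E\subseteq x)\le\prod_{e\in E}n^\gamma\rho_e. \tag{11}$$

Take a good $x\supseteq E$. For the rows of $E$ in turn, choose helper pairs that avoid the rows of $E$ and all earlier helpers. At most $6J$ rows are forbidden, and $J=o(n\psi^2)$. So at least $n^2\psi^5/8$ choices remain at each step.

For each resulting triple, send rows $i,k,l$ to columns $\pi(k),\pi(l),\pi(i)$. This multiplies the weight by at least $e^{5s^2/2}/w_e$, where $e=(i,\pi(i))$. The new permutation, the set $E$ and the list of rows $k$ determine $x$ and all the choices. So each new permutation arises at most $n^{|E|}$ times. Comparing total weights bounds the left side of (11) by $\prod_{e\in E}8\rho_e/(\psi e^{s^2/2})^5$, which proves the claim.

*The further observations preserve this.* Condition on $\mathcal Y$. Let $\mathbb E_0$ denote expectation when the $X_b$ are pure noise, and let $\Lambda_x$ be the likelihood ratio of the observations given $x$. Fix an integer $R\ge2/\gamma$.

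The product $\prod_{i\le R}\Lambda_{x_i}$ equals the likelihood ratio for the sum of the $R$ drifts, multiplied by

$$\exp\Big(\sum_{i<i'}\langle x_i,x_{i'}\rangle\sum_b\vartheta_b(x_i)\vartheta_b(x_{i'})\Big).$$

That likelihood ratio has mean one. By Cauchy–Schwarz,

$$\mathbb E_0\prod_{i\le R}\Lambda_{x_i}\le\exp\Big(\eta^2\sum_{i<i'}\langle x_i,x_{i'}\rangle\Big). \tag{12}$$

For $|E|=j\le J$, put $\Gamma(E)=\int1\{x\text{ good},E\subseteq x\}\Lambda_x\,d\nu$. We bound $\mathbb E_0\Gamma(E)^R$ by using (12) and integrating the $x_i$ one at a time, from last to first.

Let $U$ be the union of the earlier permutations with $E$ removed. Put $Q=|x_i\cap U|$ and $\kappa=R\eta^2$. The factor involving $x_i$ is at most $e^{\kappa j}e^{\kappa Q}$, and

$$e^{\kappa Q}\le\sum_{l\le J}\binom Ql(e^\kappa-1)^l+e^{\kappa n}\binom QJ .$$

The earlier permutations are good, so $\sum_{e\in U}n^\gamma\rho_e\le M:=Rn^{c^2+2\gamma}$. By (11), the integral of $\binom Ql$ over good $x_i\supseteq E$ is at most $(2n^\gamma q)^jM^l/l!$ for $l\le J$.

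Since $\eta^2\le n^{-c^2-2\delta}$, we have $\kappa M=o(1)$ and $\kappa n=o(J)$. Also $M=o(J)$. Each integration therefore contributes at most $3(3n^\gamma q)^j$. There are at most $N^j$ sets of size $j$, so

$$\mathbb E_0\max_{|E|=j}\Gamma(E)\le N^{j/R}\cdot3(3n^\gamma q)^j\le3(3n^{2\gamma}q)^j. \tag{13}$$

*A covering argument.* Let $\bar q=n^\delta q$, and let $X$ contain each entry independently with probability $\bar q$. We use the following theorem of Park and Pham [15, Theorem 1.2].

> There is an absolute constant $C_0$ with this property. Let $\Psi$ be a supremum of nonnegative additive set functions on a finite set, with $0<\mathbb E\Psi(X)<\infty$. Then there is a family $\mathcal C$ with $\sum_{E\in\mathcal C}\bar q^{|E|}\le1/2$ such that every set $S$ with $\Psi(S)\ge C_0\mathbb E\Psi(X)$ contains a member of $\mathcal C$.

We apply it for each value of $V$. If $\mathbb E\Psi(X)=0$, then $\Psi$ vanishes and there is nothing to prove.

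The function $\phi(t)=(|t|-h/2)_+$ is 1-Lipschitz, and $|t|1\{|t|>h\}\le2\phi(t)\le t^2/h$. Let $\sigma$ have independent random signs on $X$ and zeros elsewhere. Symmetrization and contraction [10] give

$$\mathbb E\Psi(X)\le\bar q/h+4\,\mathbb E|P_V\sigma|\le\bar q/h+4\sqrt{\bar qT}\le5n^\delta\sqrt{Tq}.$$

Suppose $\Psi(x)>Ln^\delta\sqrt{Tq}$. Every nonzero term in $\Psi$ exceeds $h$. So this inequality is already witnessed by a subset of $x$ of size at most $Ln^\delta T+1$. That size is at most $J$, because $T\le n^{1-c^2-8\delta}$. Hence $x$ contains a member of $\mathcal C$ of size at most $J$.

The family $\mathcal C$ does not contain the empty set, and it has at most $\bar q^{-j}$ members of size $j$. By (13), the probability that $x$ is good and contains such a member is at most

$$\sum_{j\ge1}3\,(3n^{2\gamma-\delta})^j=o(1).\qquad\square$$

We now construct the stages of the prediction. For $1\le j\le K$, let $B^j(t)=tx+\beta^j(t)$, where the $\beta^j$ are independent standard Brownian motions in $\mathbb R^N$. Define, coordinatewise,

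$$w^0=e^{\lambda y-\lambda^2/2},\qquad w^j=w^{j-1}e^{B^j(\varepsilon_j^2)-\varepsilon_j^2/2},\qquad \mu^j=\frac{w^j}{n}\,1\Big\{\frac{w^0}n\le q\Big\},$$

and put $\mu^{-1}=u$. Set

$$z^j=\mu^{j-1}-u\quad(0\le j<K),\qquad z^K=x-u,$$

$$\Theta_b^j=\theta_b(Az^j)-\theta_b(Az^{j-1})\quad(1\le j\le K).$$

The coefficients $\Theta^j_b$ involve only rows of $A$ that have already been chosen. They telescope to $\sum_j\Theta^j_b=\theta_b(a)$.

Generate the observations of the game in order, as follows. For each level $j$, take the next unused time interval of $B^j$ of length $K(\Theta_b^j)^2$. Divide the increment over this interval by $\sqrt K\,\Theta^j_b$, and write the result as

$$X_b^j=\sqrt K\,\Theta_b^j\,x+\xi_b^j .$$

If $\Theta_b^j=0$, take $X^j_b$ from a reserve of independent standard Gaussian vectors belonging to level $j$. Give the player

$$y^b=K^{-1/2}\sum_jX_b^j=\theta_b(a)x+K^{-1/2}\sum_j\xi^j_b. \tag{14}$$

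Coefficients at one level depend on the future of the lower levels. The next lemma shows that this does no harm.

**Lemma 5.** *For each $j$, the vectors $\xi_b^i$ with $i\ge j$ are independent standard Gaussians. They are jointly independent of $x$, $y$, the player's randomness, and the paths and reserves of the levels below $j$. In particular, (14) reproduces the game of Lemma 2.*

**Proof** We use downward induction on $j$. Condition on the variables listed in the statement and on all $\xi_b^i$ with $i>j$. By the induction hypothesis, which is vacuous for $j=K$, the path $\beta^j$ and its reserve keep their law.

By (14), the play depends on the higher levels only through their vectors $\xi^i_b$. The coefficient $\Theta^j_b$ is determined by $x$, $y$, the lower levels and the play so far. So are the vectors $\xi^i_b$ with $i<j$. By induction on $b$, the coefficient $\Theta_b^j$ is therefore a function of the conditioned variables and the earlier vectors $\xi^j_{b'}$.

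The strong Markov property now shows that each $\xi_b^j$ is a fresh standard Gaussian vector. □

**Proof of Theorem 3** Let $\mathcal Y_j$ consist of $y$, the player's randomness, and, for each $i\le j$, the reserve of level $i$ and the path $B^i$ on $[0,\varepsilon_i^2]$. By the Cameron–Martin formula, $\mathcal Y_j$ is a lognormal observation with weights $w^j$.

W.h.p. the following hold:

- $w^0_e/n\le q$ for all $e\in x$;
- $|\log(w_e^j/w_e^{j-1})|\le3\varepsilon_j\sqrt L$ for all $e$ and all $j\ge1$;
- $\|\mu^0\|_*\le n^{-4\delta}$, by Lemma 3(a).

Moreover $\|u\|_*=\sqrt{T/n}\le n^{-4\delta}$. These facts imply

$$\|\mu^j-\mu^{j-1}\|_*\le\varepsilon_{j+2}\qquad(0\le j\le K). \tag{15}$$

Consider a level $j<K$. By (15) and Lemma 2, $|\Theta^j|\le C\lambda\varepsilon_{j+1}$ whatever permutations are played. This level therefore never uses $B^j$ beyond time $\varepsilon_j^2$. The conclusion needs (15) only for indices up to $K-2$, which is an event determined by $\mathcal Y_{K-1}$.

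Let $A_t$ be $A$ with the rows after $t$ replaced by zero. Let $t_*$ be the first round, if there is one, in which

$$|A_t(x-\mu^{K-2})|>\eta/L. \tag{16}$$

Over the rounds before $t_*$, Lemma 2 gives $K\sum_b(\Theta^K_b)^2\le\eta^2$. Let $V_*$ be the row space of $A_{t_*}$. It depends only on observations from those rounds. We show that w.h.p. $t_*$ does not exist, by bounding the projection of $x-\mu^K$ on $V_*$.

*Large coordinates.* Modify the game by replacing $\Theta_b^K$ with zero from round $t_*$ on, keeping the same $\xi_b^K$. The first $t_*$ rows of $A$ are unchanged. Given $\mathcal Y_{K-1}$, the modified play is determined by the observations $X_b^K$.

By Lemma 5, these observations satisfy the hypotheses of Lemma 4 with $\vartheta_b=\sqrt K\,\Theta_b^K$. If the event determined by $\mathcal Y_{K-1}$ above fails, we take $\vartheta_b=0$ and $V=\{0\}$. Otherwise we take $V$ to be the final row space, which contains $V_*$. Using also $\mu^K_e\le2q$, we find that w.h.p. every unit vector $v\in V_*$ satisfies

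$$\sum_{e:\,|v_e|>h}|v_e|\,(x_e+\mu^K_e)\le Ln^\delta\sqrt{Tq}+2q/h\le2L\eta n^{-\delta}. \tag{17}$$

*Small coordinates.* Given $\mathcal Y_K$, the play up to the choice of $p_{t_*}$ depends on $x$ only through the coordinates of $a$. These are determined by the chosen permutations and the integers $\langle p_t,x\rangle$. Enumerate all values of these integers and of $t_*$, discarding any simulation that overruns one of the intervals $[0,\varepsilon_j^2]$. This gives a list, determined by $\mathcal Y_K$, of at most $T(n+1)^T$ subspaces. The list includes $V_*$.

Take a $1/2$-net of size at most $5^T$ in the unit sphere of each listed subspace. In each net vector, set to zero all coordinates with $|v_e|>h$, with $w_e^0/n>q$, or with $w_e^K/n>2q$. Lemma 3(b) applies to the resulting family.

On the events above, the third kind of coordinate is also of the second kind. Both $x$ and $\mu^K$ vanish on coordinates of the second kind, and elsewhere $\mu^K=w^K/n$. So w.h.p. every net vector $v$ satisfies

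$$\sum_{e:\,|v_e|\le h}v_e(x_e-\mu_e^K)\le n^{-c^2/2-4\delta}\le\eta n^{-2\delta}. \tag{18}$$

*Conclusion.* By (17), (18) and the net property, $|P_{V_*}(x-\mu^K)|\le CL\eta n^{-\delta}$. By (15), $\|\mu^K-\mu^{K-2}\|_*\le2\eta n^{-\delta}$. Lemma 2 then gives

$$|A_{t_*}(x-\mu^{K-2})|\le CL\eta n^{-\delta}<\eta/L,$$

which contradicts (16).

Thus w.h.p. (16) never occurs. Using (15) once more,

$$|a|\le\eta/L+2\|\mu^{K-2}-u\|_*\le n^{-\delta}.$$

Part iii) of Lemma 2 now gives $\langle p_t,x\rangle\le1+n^{1/2-\delta}$ for all $t$. None of the probability estimates depended on the method. □
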